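# Weakly-Coupled Multi-Action Restless Bandits – Polynomial or Exponential Lifetime

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider several groups of multi-action restless bandit processes, with group sizes proportional to a parameter $h$. The processes move independently under time-homogeneous kernels and are coupled in every period by linear constraints with rational coefficients. Earlier work on this model gives exponential convergence to a fluid trajectory for a fixed horizon. We ask how long such convergence can last.

We prove that the polytope of stationary flows in Whittle's relaxation has a face, possibly empty, with two properties. Every flow in the face can be followed for exponentially many periods with the constraints met exactly, from a suitable initial state and when $h$ is a multiple of a fixed integer. No flow outside the face can be followed closely for more than polynomially many periods in expectation, by any policy from any initial state. The face is determined by an arithmetic condition and a spectral condition, and it is computable in polynomial time when the transition probabilities are rational. These results assume neither non-degeneracy, nor a global attractor, nor ergodicity.

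Suppose, in addition, that every state admits a feasible action. Along the same values of $h$, the optimal reward rate from the best initial state then converges, on superpolynomial and subexponential horizons, to the maximum over this face. This limit can be strictly below Whittle's bound.

## I. Introduction

### A. Overview and Motivation

A restless bandit problem [2] consists of many Markov decision processes that share an activation budget. Fu, Moran and Niño-Mora [1] study a broad generalization, called *weakly coupled gangs* (WCGs). A gang is a group of identical multi-action processes, and the gangs are coupled by arbitrary linear inequalities or equalities in the state and action counts. This covers matching and patrolling as well as resource allocation. For a fixed horizon $T$, they bound by $e^{-Ch}$ the probability that a system of size $h$ leaves its fluid trajectory. The exponent $C$ depends on $T$.

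The systems behind this model operate for many periods, so one would like a guarantee that survives as $T$ grows. The natural targets are the stationary flows of Whittle's relaxation, which imposes the constraints only in the mean.

These targets can be misleading. When a constraint is tight and depends on the states, each random fluctuation must be compensated immediately and in whole processes. The compensation changes the next state and calls for a further compensation. This sequence may die out, accumulate or grow, and the relaxation does not distinguish these cases. We determine exactly which stationary flows can be maintained for a long time.

### B. Main Results and Roadmap

Throughout, the model is time-homogeneous, transitions are independent given the states and actions, and the constraint coefficients are rational. Achievability statements concern values of $h$ that are multiples of a fixed integer. Some divisibility is unavoidable, since a constraint may require the processes to be paired.

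1. **A dichotomy for the lifetime.** We define *correctable* flows and show that their closure is a face $X^\circ$ of Whittle's polytope. From a suitable initial state, every flow in $X^\circ$ can be followed to accuracy $\epsilon$ for $T$ periods with failure probability $O(Te^{-c\epsilon^2h})$, where $c$ does not depend on $T$ (Theorem 1). Every other flow has polynomially bounded expected lifetime under all policies, once $\epsilon$ is small (Theorem 2). For rational transition probabilities, $X^\circ$ is computable in polynomial time (Proposition 5).

2. **The correct linear program for long horizons.** Let $\Gamma^\circ$ be the maximal reward rate on $X^\circ$. It is the limiting optimum in two settings:
   - on superpolynomial and subexponential horizons, from the best initial state, if a feasible action always exists (Proposition 2);
   - in the long run, from every initial state, if $X^\circ\ne\emptyset$, the gangs are irreducible and aperiodic under uniformly random actions, and the permitted frequency of violations is superpolynomially but not exponentially small (Proposition 4).

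3. **An exact replacement for non-degeneracy.** Suppose that a feasible action always exists. On suitable exponentially long horizons, the shortfall from Whittle's bound, from the best initial state, is exponentially small if and only if some optimal flow is correctable. With positive transition probabilities, the same criterion holds for the long-run average reward from every initial state (Proposition 3).

4. **The exact horizon of convergence.** Consider a flow in the relative interior of the constraint polytope that satisfies the arithmetic condition and uses a random transition. We identify precisely the horizons over which convergence in probability to this flow is possible. The threshold is logarithmic, polynomial or exponential in $h$, according to the zeros of one polynomial (Theorem 3).

### C. Relations to the Literature

For fixed horizons, fluid policies are analyzed in [1], [4], [5], and a Gaussian correction for degenerate restless bandits is given in [6].

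For the long-run average reward of classical restless bandits, Weber and Weiss [3] proved asymptotic optimality under a global attractor condition. Gast, Gaujal and Yan [5] obtained an exponential rate under non-degeneracy and a uniform global attractor. Hong, Xie, Chen and Wang [7] replaced the attractor by local stability, retaining non-degeneracy and an aperiodic unichain assumption. They also proved a lower bound for a class of locally unstable instances. Their work is the closest precedent for Proposition 3.

For several non-negative resource constraints with a free action, gaps of order $h^{-1/2}$ and, under further assumptions, $h^{-1}$ appear in [9] and [8]. Goldsztajn and Avrachenkov [10] allow general equalities and inequalities. They attain Whittle's bound provided that a suitable fluid control and feasible roundings of it exist, and they construct these for two classes of constraints. Our conditions are necessary as well as sufficient, and they apply to all rational constraints.

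Polynomial-versus-exponential dichotomies are known for vector addition systems [12], and Ajdarów [13] treats their probabilistic counterparts. Our successive removal of actions resembles the ranking-function arguments used there, and also facial reduction [14]. Those systems make one move per step from a fixed finite set. Here all processes move at once, and the joint action is an integer point of a polytope. This produces the spectral and arithmetic obstructions below.

Our policy is an integer version of disturbance-response feedback, as used in system level synthesis [15]. The spectral condition is related to the minimum-phase property studied for populations of loads in [16]. Lemma 7 uses the alignment idea of [10], [11].

Section II defines the model. Section III states the theorems on lifetimes. Section IV treats rewards, computation and examples, and Section V concludes. The proofs are in the appendices.

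## II. The Problem

We write $\|\cdot\|$ for the maximum norm. For a subspace $W$, let $W[q]$ be the polynomials in $q$ with coefficients in $W$. The norm of a polynomial is the largest norm of a coefficient. Positive constants $C,c$ may change from line to line. They never depend on $h$, the horizon or the policy.

### A. System Model

There are $I$ gangs, and gang $i$ has $N_i=hN_i^0$ processes. Put $N^0=\sum_iN_i^0$. Let $\mathcal S$ be the finite set of gang-state pairs and $\mathcal J$ the finite set of gang-state-action triples. The available actions may depend on the state.

A process in triple $j$ earns expected reward $r_j$ and draws its next pair, within its own gang, from a distribution $p_j\in\mathbb R^{\mathcal S}$. Let $p_*$ be the smallest positive transition probability. Let $\mathcal F_t$ be the history up to and including the actions of period $t$. Given $\mathcal F_t$, the processes move independently.

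Let $Y(t)\in\mathbb N_0^{\mathcal S}$ count the processes in each pair, and call it the *configuration*. Let $Z(t)\in\mathbb N_0^{\mathcal J}$ count them in each triple. Let $A$ be the matrix that sends each triple to its pair, and let $P$ have columns $p_j$. Then
$$
Y(t)=AZ(t),\qquad Y(t+1)=PZ(t)+\xi(t+1),\qquad \mathbb E[\xi(t+1)\mid\mathcal F_t]=0. \tag{1}
$$
The weakly coupled constraints are
$$
FZ(t)\le0, \tag{2}
$$
where $F$ is a rational matrix with rows $F_\ell$. By scaling, we take $F$ to be integral. An equality is written as two inequalities.

Policies may be randomized and history dependent. We do not build (2) into the definition of a policy, and we call period $t$ a *violation* if (2) fails. Initial configurations are deterministic.

A *disturbance* of triple $j$ is a vector $n=e_s-e_{s'}$ with $s\ne s'$ and $p_j(s)p_j(s')>0$. Hoeffding's inequality gives
$$
\mathbb P\{\|\xi(t+1)\|>\epsilon h\mid\mathcal F_t\}\le2|\mathcal S|e^{-2\epsilon^2h/N^0}. \tag{3}
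$$
By independence, for a linear map $u$ into a Hilbert space and a disturbance $n$ of $j$,
$$
\mathbb E\bigl[|u(\xi(t+1))|^2\mid\mathcal F_t\bigr]\ge p_*^2\,|u(n)|^2Z_j(t). \tag{4}
$$

## III. Convergence in the Size and Time Dimensions

### A. Asymptotic Regime

Define the polytopes
$$
K=\Bigl\{z\ge0:\ Fz\le0,\ \sum_{j\text{ in gang }i}z_j=N_i^0\ \text{ for all }i\Bigr\},\qquad X=\{x\in K:Ax=Px\}.
$$
The points of $X$ are called *flows*. Whittle's bound is $\Gamma^*=\max_{x\in X}r\cdot x$.

The *lifetime* $\tau_\epsilon(x)$ of a flow $x$ is the first period $t$ that is a violation or satisfies $\|Z(t)/h-x\|>\epsilon$.

### B. Correctable Flows

For a flow $x$, put
$$
W(x)=\{z\in\mathbb R^{\mathcal J}:\ z_j=0\text{ if }x_j=0,\ \ F_\ell z=0\text{ if }F_\ell x=0\}.
$$
Then $K(x)=K\cap W(x)$ is the smallest face of $K$ containing $x$. The *disturbances of $x$* are those of the triples with $x_j>0$, and $V(x)$ is their span. If $Z(t)\in W(x)$, then $\xi(t+1)\in V(x)$.

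A *response* at $x$ is a polynomial $z(q)=\sum_kz_kq^k\in W(x)[q]$ such that
$$
(A-qP)z(q)\in V(x)[q].
$$
It describes adjustments $z_0,z_1,\ldots$ over finitely many periods. These keep all tight inequalities tight and obey the dynamics up to vectors in $V(x)$.

**Correctability.** *A flow $x$ is correctable if both of the following hold for every disturbance $n$ of $x$.*

- **(C1)** *Some response with integer coefficients satisfies $Az_0=n$.*
- **(C2)** *There are $z\in W(x)[q]$ and a real polynomial $g$, with no complex zero in $|q|\le1$, such that $(A-qP)z(q)=g(q)n$.*

Condition (C1) says that the disturbance can be absorbed in whole processes. Condition (C2) says that it can be absorbed by geometrically decaying real adjustments, namely the coefficients of $z/g$.

Let $X^\circ$ be the closure of the set of correctable flows.

**Proposition 1.** *The set $X^\circ$ is a face of $X$, possibly empty. Every point of its relative interior is correctable.*

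Appendix A contains the proof. If $X^\circ\neq\emptyset$, fix $x^\circ$ in its relative interior and put
$$
K^\circ=K(x^\circ),\qquad \Gamma^\circ=\max_{x\in X^\circ}r\cdot x .
$$
Otherwise put $K^\circ=\emptyset$. In both cases $X\cap K^\circ=X^\circ$.

### C. Polynomial or Exponential Lifetime

**Theorem 1.** *Suppose that $X^\circ\ne\emptyset$. There are an integer $h_0\ge1$ and $c>0$ with the following property. For every $x\in X^\circ$, $\epsilon\in(0,1]$ and multiple $h$ of $h_0$, some initial configuration and policy satisfy*
$$
\mathbb P\{\tau_\epsilon(x)<T\}\le2|\mathcal S|\,T\,e^{-c\epsilon^2h}\qquad\text{for all }T\ge1. \tag{5}
$$

The policy is constructed in Appendix B. It remembers a bounded number of periods, and it computes the action counts with a bounded number of arithmetic and rounding operations per period.

For the converse, fix a policy and a bounded stopping time $\tau$. For a set $Q$, write
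$$
D(Q)=\mathbb E\,\#\{t<\tau:\ Z(t)/h\notin Q\}.
$$
Thus $D(K)$ is the expected number of violations before $\tau$.

**Theorem 2.** *Let $d=|\mathcal J|(|\mathcal S|+1)+1$. There is $C$ such that, for every $h$, initial configuration, policy and bounded stopping time,*
$$
D(K^\circ)\le Ch^d\bigl(1+D(K)\bigr). \tag{6}
$$
*In particular, if $x\in X\setminus X^\circ$ and $\epsilon<\operatorname{dist}(x,K^\circ)$, then $\mathbb E\,\tau_\epsilon(x)\le Ch^d$.*

Appendix C contains the proof. The distance to the empty set is taken to be infinite.

The two theorems leave no intermediate case. Suppose that, for each $\epsilon$, a flow can be given a superpolynomial expected lifetime along some sequence of sizes. Then it lies in $X^\circ$, and so it can be given an exponential lifetime.

This explains why $X^\circ$ is invisible in the standard models. If $Fx<0$, independent stationary randomization follows $x$ for exponentially long, by Hoeffding's inequality. Such flows are dense in $X$ as soon as one exists, and then $X^\circ=X$. The same conclusion holds for classical restless bandits, where a small reserved fraction of the processes can restore the activation budget. Section IV-B shows that it fails for general WCGs.

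For interior flows we can locate the threshold exactly. Let
$$
\mathcal I(x)=\{g\in\mathbb R[q]:\ gV(x)\subset(A-qP)W(x)[q]\}.
$$
This is an ideal of $\mathbb R[q]$. Under (C1) it has a generator $g$ with $g(0)=1$, as shown in Appendix D. Let $\rho$ be the largest value of $1/|q_0|$ over the zeros $q_0$ of $g$, with $\rho=0$ if $g=1$. If $\rho>0$, let $\nu$ be the largest multiplicity of a zero of modulus $1/\rho$.

**Theorem 3.** *Let $x$ be a flow in the relative interior of $K$. Suppose that $V(x)\neq\{0\}$ and that (C1) holds for all disturbances of $x$. There is $h_0$ such that the following holds as $h\to\infty$ through multiples of $h_0$.*

*Given horizons $T_h\ge1$, there are initial configurations and policies with $\mathbb P\{\tau_\epsilon(x)>T_h\}\to1$ for every $\epsilon>0$ if and only if*
$$
\begin{cases}
\log T_h=o(h),&\text{when }\rho<1,\\
T_h^{2\nu-1}=o(h),&\text{when }\rho=1,\\
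T_h^{2\nu-2}\rho^{2T_h}=o(h),&\text{when }\rho>1.
\end{cases} \tag{7}
$$

The proof is in Appendix D.

## IV. Fluid Approximation

### A. Asymptotic Optimality over Long Horizons

Call a WCG *always feasible* if, for every $h$, every configuration admits actions satisfying (2). Classical restless bandits are always feasible, and so are the models satisfying Assumption 1 of [1]. For such a WCG, let
$$
\Gamma_h(T)=\max\ \frac1{hT}\,\mathbb E\sum_{t<T}r\cdot Z(t).
$$
The maximum is over initial configurations and over policies that never violate (2).

**Proposition 2.** *If the WCG is always feasible, then $X^\circ\ne\emptyset$. For all $T\ge1$ and all multiples $h\ge2$ of the integer $h_0$ of Theorem 1,*
$$
\Gamma^*-\frac{CT}{\sqrt h}\le\Gamma_h(T)\le\Gamma^*+\frac CT, \tag{8}
$$
$$
\Gamma^\circ-C\sqrt{\frac{\log(hT)}h}\le\Gamma_h(T)\le\Gamma^\circ+\frac{Ch^d}T. \tag{9}
$$

Thus the optimum tends to $\Gamma^*$ when $T\to\infty$ and $T=o(\sqrt h)$. It tends to $\Gamma^\circ$ when $T/h^d\to\infty$ and $\log T=o(h)$. In the second range, Whittle's relaxation is tight exactly when some optimal flow is a *limit* of correctable flows. An exponentially small shortfall requires an optimal flow that is itself correctable.

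**Proposition 3.** *Let the WCG be always feasible.*

*(a) If no maximizer of $r\cdot x$ over $X$ is correctable, then, for all $h$ and $T$,*
$$\Gamma_h(T)\le\Gamma^*-ch^{-d-1}+C/T.$$

*(b) If some maximizer is correctable, then, for all $T$ and all multiples $h$ of a fixed integer,*
$$\Gamma_h(T)\ge\Gamma^*-C/T-CTe^{-ch}.$$

*(c) In case (b), suppose also that all transition probabilities within each gang are positive. Then, for the same $h$ and from every initial configuration, some policy never violates (2) and has long-run average reward at least $h(\Gamma^*-Ce^{-ch})$.*

The next result applies from every initial configuration and does not require a feasible action to exist. Let $\overline\Gamma_h(\delta)$ be the supremum of
$$
\liminf_{T\to\infty}\frac1{hT}\,\mathbb E\sum_{t<T}r\cdot Z(t)
$$
over the policies satisfying $\limsup_{T}T^{-1}\mathbb E\,\#\{\text{violations before }T\}\le\delta$.

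**Proposition 4.** *Suppose that $X^\circ\ne\emptyset$ and that uniformly random actions give an irreducible aperiodic chain in each gang. For all large multiples $h$ of the integer $h_0$ of Theorem 1, all initial configurations and all $\delta\in[e^{-ch},1]$,*
$$
\Gamma^\circ-C\sqrt{\frac{\log(h/\delta)}h}\le\overline\Gamma_h(\delta)\le\Gamma^\circ+Ch^d\delta. \tag{10}
$$

Propositions 2–4 are proved in Appendix E. If instead $X^\circ=\emptyset$, then (6) shows that every policy has long-run violation frequency at least $ch^{-d}$.

### B. An Algorithm for the Face $X^\circ$

Start with $Q=K$ and repeat the following steps.

1. If $X\cap Q$ is empty, return $\emptyset$. Otherwise find $x$ in its relative interior.
2. Test (C1) and (C2) at $x$ for each disturbance of $x$. If all tests succeed, return $X\cap Q$.
3. Choose a triple $j$ with $x_j>0$ that has a failing disturbance. Replace $Q$ by $Q\cap\{z_j=0\}$.

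#### 1) Computational Complexity

**Proposition 5.** *The algorithm returns $X^\circ$ after at most $|\mathcal J|+1$ rounds. If $P$ is rational, it runs in time polynomial in the bit size of $A$, $P$, $F$ and $(N_i^0)$. If $r$ is also rational, then $\Gamma^\circ$ and the alternative in Proposition 3 can be determined in polynomial time.*

Appendix F contains the proof.

#### 2) Examples

In all examples $N_i^0=1$.

**Example 1: Whittle's bound can be wrong on long horizons.** There is one gang, with states left, right and lost. A left or right process may be active or idle. An active process earns one unit and moves to left or right with equal probabilities. An idle process earns nothing and is lost forever. The number of active left processes may not exceed the number of right processes, and symmetrically.

Idling minimizes both constraint functions and is always feasible, so Assumption 1 of [1] holds. Clearly $\Gamma^*=1$. At any flow with positive reward, every $z\in W(x)$ has equal left and right coordinates in $Az$. Hence the disturbance $e_{\rm left}-e_{\rm right}$ fails (C1), and $\Gamma^\circ=0$.

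**Example 2: three lifetimes in one family.** There is one gang, with states $0$ and $1$. Each process in state $1$ must be served by exactly one process in state $0$, and the remaining processes rest. A served or serving process moves to state $1$ with probability $1/4$. A resting process does so with probability $\theta\in(0,1)$.

In the coordinates (served, serving, resting), the only flow is $(\mu,\mu,1-2\mu)$, where $\mu=2\theta/(1+4\theta)$. The vectors in $W(x)$ with zero total are the multiples of $z=(1,1,-2)$, and
$$
(A-qP)z=\bigl(1-(\tfrac12-2\theta)q\bigr)(e_1-e_0).
$$
So (C1) holds and $\rho=|2\theta-\frac12|$. By Theorem 3, the threshold horizon is exponential for $\theta<3/4$ and linear in $h$ for $\theta=3/4$. For $\theta>3/4$ it is $\log h/(2\log\rho)$.

**Example 3: the arithmetic condition is needed.** Take two states and uniformly random transitions. In state $1$, require two actions to be used equally often. Condition (C2) holds with $g=1$, but (C1) fails by parity. Indeed, every period after the first is a violation with probability at least $1/2$.

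**Example 4: the degree in Theorem 2 must grow with the model.** Take $I$ gangs with states $\pm1$, and let $h$ be even. A process may *stay*, or *toss* a fair coin for its next state. In gangs $i<I$ it may also *flip* its state. Tosses must occur in pairs of opposite states. The number of flips in gang $i$ must equal the number of pairs tossed in gang $i+1$.

Let $x$ split every gang evenly, with half of gang 1 tossing and all other processes staying. Let $U_i$ be the sum of the states in gang $i$. Let $\pi_i$ be the expected number of pairs tossed in gang $i$ before a bounded stopping time that is no later than the first violation. Put $\pi_{I+1}=0$.

Summing the increments of $U_i^2$ gives $2\pi_i\le h^2+4h\pi_{i+1}$. Hence $\pi_1\le Ch^{I+1}$, and $\mathbb E\tau_\epsilon(x)\le Ch^I$ for small $\epsilon$. In particular $x\notin X^\circ$.

Conversely, start with all $U_i=0$ and toss $\lfloor h/4\rfloor$ pairs in gang 1 in each period. Whenever $i<I$ and $|U_i|>\epsilon h$, flip $|U_i|/2$ processes of the majority state and toss as many pairs in gang $i+1$. Stop at time $T$, or earlier if some $|U_i|>2\epsilon h$. Until then, $Z(t)/h$ is within $O(\epsilon)$ of $x$.

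The increments of $U_i^2$ now give $\pi_{i+1}\le\pi_i/(\epsilon h)$, and $\pi_1\le Th$. By Doob's inequality, the martingale $U_I$ causes an early stop with probability at most $T/(\epsilon^{I+1}h^I)$. Any other early stop requires a one-period fluctuation above $\epsilon h$, which is exponentially unlikely. So $x$ can be followed to any fixed accuracy for $o(h^I)$ periods.

## V. Conclusions

For a time-homogeneous WCG with rational constraints, the best lifetime of a stationary flow is either polynomially bounded or, along multiples of a fixed size, at least exponential. The flows of the second kind form a face of Whittle's polytope. Under the hypotheses of Propositions 2 and 4, optimizing over this face gives the limiting reward.

Several questions remain. We have not determined the optimal value on intermediate polynomial horizons, and the exponent $d$ is not optimized. We also do not determine, in general, the infinite-horizon value when no violation is ever allowed. For that problem, Theorem 2 supplies the upper bound $\Gamma^\circ$.

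## Appendix A: Proof of Proposition 1

Let $x$ be the midpoint of two flows. Its support is the union of their supports, and an inequality is tight at $x$ only if it is tight at both. Therefore $W(x)$ and $V(x)$ contain the corresponding spaces of both flows. It follows that the midpoint of two correctable flows is correctable.

If correctable flows exist, choose one, $x^\circ$, with the fewest tight inequalities. Every correctable flow lies in $K(x^\circ)$, since otherwise its midpoint with $x^\circ$ would have fewer.

The set $X\cap K(x^\circ)$ is the smallest face of $X$ containing $x^\circ$. The points of its relative interior have the same tight inequalities as $x^\circ$, so they are correctable. This face is therefore $X^\circ$. ∎

## Appendix B: Proof of Theorem 1

In Lemmas 1 and 2, fix a flow $\bar x$ satisfying (C1) for all its disturbances, and fix $g\in\mathcal I(\bar x)$ with $g(0)=1$. Write $W=W(\bar x)$, $V=V(\bar x)$ and $\Lambda=V\cap\mathbb Z^{\mathcal S}$.

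We use the fact that every point of a rational subspace is within a bounded distance of an integer point of that subspace.

**Lemma 1.** *There are $m$, $h_0$ and $C$ with the following properties.*

*(i) For each $n\in\Lambda$ there is an integer response $R^n=\sum_{k=0}^mR_k^nq^k$ such that*
$$
AR_0^n=n,\qquad\|R^n\|\le C\|n\|,\qquad\|(A-qP)R^n-gn\|\le C.
$$

*(ii) For each multiple $h$ of $h_0$ and each $x'\in X\cap K(\bar x)$, there is an integer vector $Z^*\in W$ with gang totals $hN_i^0$ such that $(A-P)Z^*\in V$ and $\|Z^*-hx'\|\le C$.*

*Proof.* Choose a matrix $B$ whose column $j$ is $e_s$ for some $s$ with $p_j(s)>0$. Then $(P-B)W\subset V$, so $P$ may be replaced by $B$ in the definition of a response. Consequently, the responses of degree at most $m$ form a rational subspace, even if $P$ is irrational.

(i) Regard the disturbances as edges of a graph on $\mathcal S$. A spanning forest gives a basis of the lattice $\Lambda$ that consists of disturbances. By (C1) and additivity, each $n\in\Lambda$ has an integer response $\tilde R^n$ with $A\tilde R^n_0=n$. Since $g\in\mathcal I(\bar x)$, there is also a linear map $n\mapsto U^n\in W[q]$ with $(A-qP)U^n=gn$. Let $m$ bound the degrees of $g$ and of all these responses.

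The difference $U^n-\tilde R^n$ lies in the rational subspace of responses of degree at most $m$ with $Az_0=0$. Round it to a nearby integer point of that subspace and add $\tilde R^n$. This gives $R^n$ with $AR_0^n=n$ and $\|R^n-U^n\|\le C$. Take $R^0=0$. The stated bounds follow, since $\|n\|\ge1$ for $n\neq0$.

(ii) Consider the pairs $(z,\eta)$ such that $z\in W$, $(A-B)z\in V$ and $z$ has gang totals $\eta N_i^0$. They form a rational subspace containing $(\bar x,1)$. It therefore contains an integer point with $\eta=h_0>0$.

For a multiple $h$ of $h_0$, the slice $\eta=h$ is an integer translate of the rational subspace $\eta=0$. It contains $(hx',h)$, and rounding within the slice gives $Z^*$. ∎

**The policy.** Suppose that $\xi(0):=Y(0)-AZ^*$ lies in $V$. Put $n(t)=0$ for $t<0$. In period $t\ge0$, compute
$$
n(t)=Y(t)-AZ^*-\sum_{k=1}^mAR_k^{n(t-k)},\qquad
\hat Z(t)=Z^*+\sum_{k=0}^mR_k^{n(t-k)}. \tag{11}
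$$
If $\hat Z(t)\in hK(\bar x)$, use $Z(t)=\hat Z(t)$. Otherwise abandon the rule and act arbitrarily from then on, using feasible actions whenever they exist.

**Lemma 2.** *Write $1/g(q)=\sum_k\gamma_kq^k$ near $q=0$. Suppose that the rule was not abandoned before period $t$. Then $n(t)\in\Lambda$, and $\hat Z(t)$ is an integer vector in $W$ with $A\hat Z(t)=Y(t)$. Moreover, there are vectors $e(t')$ with $\|e(t')\|\le C$ such that*
$$
n(t)=\sum_{k=0}^t\gamma_k\bigl(\xi(t-k)+e(t-k)\bigr),\qquad
\|\hat Z(t)-hx'\|\le C\Bigl(1+\max_{t'\le t}\|n(t')\|\Bigr). \tag{12}
$$

*Proof.* We use induction on $t$, starting from $n(0)=\xi(0)$. For $t\ge1$, substitute $Y(t)=P\hat Z(t-1)+\xi(t)$ in (11). With $R^n_{m+1}=0$, this gives
$$
n(t)=\xi(t)+(P-A)Z^*-\sum_{k=1}^{m+1}\Bigl(AR_k^{n(t-k)}-PR_{k-1}^{n(t-k)}\Bigr).
$$
Every term on the right lies in $V$, and $n(t)$ is integral by (11). Hence $n(t)\in\Lambda$. The identity $AR_0^{n(t)}=n(t)$ then gives $A\hat Z(t)=Y(t)$.

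By Lemma 1, the $k$th summand differs from $g_kn(t-k)$ by a bounded vector, where $g_k$ is the $k$th coefficient of $g$. The vector $(P-A)Z^*=(P-A)(Z^*-hx')$ is also bounded. Therefore
$$
\sum_{k\ge0}g_kn(t-k)=\xi(t)+e(t),\qquad\|e(t)\|\le C.
$$
Inverting this convolution gives the first part of (12). The second part follows from (11) and Lemma 1. ∎

*Proof of Theorem 1.* Take $\bar x=x^\circ$. Let $g$ be the product of the polynomials supplied by (C2), scaled so that $g(0)=1$. It has no zero in the closed unit disc, so $\sum_k|\gamma_k|<\infty$.

Put $x'=(1-\theta)x+\theta x^\circ$ with $\theta=c_1\epsilon$. Every inequality that is strict at $x^\circ$ has slack at least $c\theta$ at $x'$. Hence, for small $c_1$ and $c_2$, every $z\in W$ with gang totals $N_i^0$ and $\|z-x'\|\le c_2\epsilon$ lies in $K^\circ$ and is within $\epsilon$ of $x$. These constants do not depend on $x$ or $\epsilon$.

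By (12) and induction, there are $c_3$ and $C_1$ such that, whenever $\epsilon h\ge C_1$,
$$
\max_{t<T}\|\xi(t)\|\le c_3\epsilon h\quad\Longrightarrow\quad Z(t)\in hK^\circ\ \text{ and }\ \|Z(t)/h-x\|\le\epsilon\ \text{ for all }t<T. \tag{13}
$$
For large $C_1$ we also have $Z^*\ge0$. Start from $Y(0)=AZ^*$, so that $\xi(0)=0$. Then (3) and a union bound give (5).

If $\epsilon h<C_1$, the right side of (5) is at least one, provided that $c\le(\log2)/C_1$. ∎

## Appendix C: Proof of Theorem 2

We use two facts repeatedly. First, by (1), for each fixed $v\in\mathbb R^{\mathcal S}$,
$$
\Bigl|\mathbb E\sum_{t<\tau}v\cdot(A-P)Z(t)\Bigr|=\bigl|v\cdot Y(0)-\mathbb E\,v\cdot Y(\tau)\bigr|\le Ch. \tag{14}
$$
Second, let $Q$ be a face of $K$ that meets $X$, and let $f$ be linear. Linear programming duality gives $v$ such that
$$
f(z)\le\max_{X\cap Q}f+v\cdot(A-P)z\qquad\text{for all }z\in Q. \tag{15}
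$$

**Lemma 3.** *Let $Q$ be a face of $K$. Put $Q'=K(x)$ for a point $x$ in the relative interior of $X\cap Q$, or $Q'=\emptyset$ if $X\cap Q=\emptyset$. Then $D(Q')\le Ch(1+D(Q))$.*

*Proof.* We may assume that $Q\ne\emptyset$. If $x$ exists, let
$$
f(z)=\sum_{j:x_j=0}z_j-\sum_{\ell:F_\ell x=0}F_\ell z.
$$
This function has integer coefficients and is non-negative on $K$. Its zero set in $K$ is $Q'$, and it vanishes on $X\cap Q$. By (15), some $v$ satisfies
$$
v\cdot(A-P)Z\ge\mathbf 1\{Z\notin hQ'\}\qquad\text{for all integer }Z\in hQ.
$$
If $X\cap Q=\emptyset$, strictly separating $0$ from $(A-P)Q$ gives the same inequality.

In a period with $Z(t)\notin hQ$, the left side is at least $-Ch$. Summing over $t<\tau$ and using (14) gives $D(Q')-D(Q)\le Ch+ChD(Q)$. ∎

In the next three lemmas, fix a flow $x$ and write $W=W(x)$ and $V=V(x)$. Call period $t$ *regular* if $Z(t)\in hK(x)$. A *run* is a maximal interval of regular periods before $\tau$. The expected number of runs is at most $1+D(K(x))$.

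**Lemma 4.** *Suppose that $x_j>0$ and that a disturbance $n$ of $j$ fails (C1). Then*
$$
\mathbb E\,\#\{t<\tau:Z_j(t)>0\}\le Ch^{|\mathcal S|}\bigl(1+D(K(x))\bigr).
$$

*Proof.* Form a directed graph on the configurations, of which there are at most $Ch^{|\mathcal S|}$. Draw an edge $y\to y'$ with label $Z$ whenever $Z\in hK(x)$ is integral, $AZ=y$ and $y'-PZ\in V$. In every regular period the system follows an edge.

Suppose that $y\to y'$ and $y\to y''$ are edges with $y'-y''=n$. We claim that $y'$ and $y''$ cannot both lie in the strongly connected component of $y$.

Otherwise, the two edges extend to closed walks at $y$. By repeating these walks, we may give them a common length $m+2$. Let their labels be $Z'_0,\ldots,Z'_{m+1}$ and $Z''_0,\ldots,Z''_{m+1}$. The vectors $z_k=Z'_{k+1}-Z''_{k+1}$, for $0\le k\le m$, are integral and lie in $W$. They satisfy $Az_0=n$, and $Az_{k+1}-Pz_k\in V$ for $k<m$. Since both walks end at $y$, also $Pz_m\in V$. They therefore form an integer response, contrary to the hypothesis.

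Now consider a regular period with $Z_j(t)>0$. Condition on the moves of all processes except one in triple $j$. Two possible moves of that process produce configurations that differ by $n$. By the claim, the system leaves its current component with conditional probability at least $p_*$.

Within a run the system never returns to a component that it has left. So each run contains at most $Ch^{|\mathcal S|}$ such departures. Taking expectations and adding the irregular periods proves the lemma. ∎

Let $\Theta$ be the shift matrix defined by $(\Theta u)_0=0$ and $(\Theta u)_i=u_{i-1}$.

**Lemma 5.** *Suppose that every $g\in\mathcal I(x)$ vanishes at $q_0\in\mathbb C$ to order at least $\nu\ge1$. Then there are $b\ge0$ and a linear map $u=(u_0,\ldots,u_{b+\nu-1}):\mathbb R^{\mathcal S}\to\mathbb C^{b+\nu}$ such that*
$$
u(Az)=(q_0+\Theta)\,u(Pz)\qquad\text{for all }z\in W. \tag{16}
$$
*The functionals $u_0,\ldots,u_{b-1}$ vanish on $V$, while $u_b(n)\ne0$ for some disturbance $n$ of $x$.*

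*Proof.* Take the Smith normal form over $\mathbb R[q]$ of the restriction of $A-qP$ to $W$. It gives polynomial row vectors $w_a(q)$ and polynomials $\phi_a(q)$, possibly zero, such that
$$
(A-qP)W[q]=\{y\in\mathbb R^{\mathcal S}[q]:\ \phi_a\text{ divides }w_ay\text{ for every }a\}. \tag{17}
$$
Let $\psi_a$ be the greatest common divisor of the polynomials $w_an$, as $n$ ranges over the disturbances of $x$. Then $\mathcal I(x)$ is generated by the least common multiple of $\phi_a/\gcd(\phi_a,\psi_a)$ over the indices with $\psi_a\ne0$.

Hence there is an index $a$ for which $\psi_a$ has finite order $b$ at $q_0$ and $\phi_a$ has order at least $b+\nu$. Expand $w_a(q)=\sum_iu_i(q-q_0)^i$. The assertions about $u_0,\ldots,u_b$ follow from the definition of $b$.

For $z\in W$, the polynomial $w_a(q)(A-qP)z$ is divisible by $(q-q_0)^{b+\nu}$. Its coefficient of $(q-q_0)^i$ is $u_i(Az)-q_0u_i(Pz)-u_{i-1}(Pz)$, with $u_{-1}=0$. This proves (16). ∎

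**Lemma 6.** *If some disturbance of $x$ fails (C2), then there is $j$ with $x_j>0$ and*
$$
\mathbb E\sum_{t<\tau}Z_j(t)\le Ch^2\bigl(1+D(K(x))\bigr).
$$

*Proof.* The generator of $\mathcal I(x)$ vanishes at some $q_0$ with $|q_0|\le1$. This includes the case in which the generator is zero. Apply Lemma 5 with $\nu=1$. Let $j$ be a triple with $x_j>0$ that has a disturbance $n$ with $u_b(n)\ne0$.

*Case $|q_0|<1$.* Put $\theta=1-|q_0|$ and use the norm $|u|^2=\sum_i\theta^{2i}|u_i|^2$. In this norm, $q_0+\Theta$ has operator norm at most one. By (16), $|u(PZ(t))|\ge|u(Y(t))|$ in regular periods. Together with (4), this gives, in every period,
$$
\mathbb E\bigl[|u(Y(t+1))|^2\mid\mathcal F_t\bigr]-|u(Y(t))|^2\ge cZ_j(t)-Ch^2\,\mathbf 1\{t\text{ is irregular}\}.
$$
Sum over $t<\tau$ and use $|u(Y)|\le Ch$.

*Case $|q_0|=1$.* Put $v(t)=q_0^tu(Y(t))$ and
$$\delta(t)=\mathbb E[v_b(t+1)-v_b(t)\mid\mathcal F_t].$$
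In a regular period, (16) gives
$$
v(t+1)=(1+\Theta/q_0)^{-1}v(t)+q_0^{t+1}u(\xi(t+1)).
$$
The matrix here is lower triangular with unit diagonal, and the noise enters only the last coordinate. Along a run, the first $b$ coordinates of $v(t)$ are therefore polynomials in $t$ of degree less than $b$. So is $\delta(t)$, which is a fixed linear combination of them. If $b=0$, then $\delta(t)=0$ on runs.

Let $\sigma_t=1$ if $\operatorname{Re}\delta(t)\ge0$, and $\sigma_t=-1$ otherwise. This sign changes at most $2b$ times within a run. Its expected number of changes before $\tau$ is thus at most $C(1+D(K(x)))$. Since $\sigma_t$ is $\mathcal F_t$-measurable and $|v_b|\le Ch$, summation by parts gives
$$
\mathbb E\sum_{t<\tau}|\operatorname{Re}\delta(t)|
=\mathbb E\sum_{t<\tau}\sigma_t\operatorname{Re}\bigl(v_b(t+1)-v_b(t)\bigr)\le Ch\bigl(1+D(K(x))\bigr).
$$
The same bound holds for the imaginary part. Finally, (4) gives, in every period,
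$$
\mathbb E\bigl[|v_b(t+1)|^2\mid\mathcal F_t\bigr]-|v_b(t)|^2\ge cZ_j(t)-Ch|\delta(t)|.
$$
Summing over $t<\tau$ completes the proof. ∎

*Proof of Theorem 2.* Start with $Q=K$ and apply Lemma 3. If $Q'=\emptyset$, or if $Q'=K(x)$ with $x$ correctable, then $Q'\subset K^\circ$ and we stop.

Otherwise $x$ has a failing disturbance, so $|\mathcal S|\ge2$. Lemma 4 or Lemma 6 then gives $j$ with $x_j>0$ and
$$
D\bigl(K(x)\cap\{z_j=0\}\bigr)\le Ch^{|\mathcal S|}\bigl(1+D(K(x))\bigr).
$$
Continue with the face $Q=K(x)\cap\{z_j=0\}$.

Each continuation sets a new coordinate to zero. Hence there are at most $|\mathcal J|$ continuations and at most $|\mathcal J|+1$ applications of Lemma 3. The sequence of faces can be fixed in advance from the model. Multiplying the bounds proves (6).

For the last assertion, take $\tau=\min(\tau_\epsilon(x),T)$. Then $D(K)=0$ and $D(K^\circ)=\mathbb E\tau$. Let $T\to\infty$. ∎

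## Appendix D: Proof of Theorem 3

Write $V=V(x)$, $W=W(x)$ and $T=T_h$.

By (C1), there is a linear map $R(q):V\to W[q]$ with $(A-qP)R(q)=H(q)$, where $H(q)$ is a polynomial matrix acting on $V$ and $H(0)$ is the identity. Multiplying on the right by the adjugate of $H$ shows that $\det H\in\mathcal I(x)$. The generator $g$ is therefore non-zero at $0$, as asserted before the theorem.

When $\rho\ge1$, put $a_k=(k+1)^{\nu-1}\rho^k$. In that case (7) is equivalent to $\sum_{k<T}a_k^2=o(h)$.

*Sufficiency.* Use (11) with $\bar x=x'=x$ and $Y(0)=AZ^*$. Replace $\xi(t)$ and $e(t)$ by zero after the period in which the rule is abandoned. The $\xi(t)$ remain martingale differences.

The rule is not abandoned while $\hat Z(t)/h$ is sufficiently close to $x$. It therefore suffices to show that the convolution in (12) is $o(h)$ in probability, uniformly over $t\le T$.

If $\rho<1$, the $\gamma_k$ are absolutely summable. The claim follows from (3) and $\log T=o(h)$.

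If $\rho>1$, partial fractions give $|\gamma_k|\le Ca_k$. Since $a_k$ increases, all the convolutions are bounded by
$$C\sum_{t\le T}a_{T-t}(1+\|\xi(t)\|).$$
This has expectation at most $Ca_T\sqrt h=o(h)$.

If $\rho=1$, then $\gamma_k$ is an absolutely summable sequence plus finitely many terms $f(k)\lambda^k$, where $|\lambda|=1$ and $f$ is a polynomial of degree less than $\nu$. The summable part is handled as in the first case. By summation by parts, each other term contributes at most
$$
CT^{\nu-1}\max_{t\le T}\Bigl\|\sum_{t'\le t}\lambda^{-t'}\xi(t')\Bigr\|+CT^\nu.
$$
Doob's inequality bounds the expectation of this quantity by $CT^{\nu-1/2}\sqrt h+CT^\nu=o(h)$.

*Necessity when $\rho<1$.* Choose $j$ and $s$ with $x_j>0$ and $p:=p_j(s)\in(0,1)$. Fix a small $\epsilon$. If $Z(t)/h$ and $Z(t+1)/h$ are both within $\epsilon$ of $x$, then $\xi_s(t+1)\le2|\mathcal J|\epsilon h$.

In a period $t<\tau_\epsilon(x)$, select $\lceil(2|\mathcal J|+2)\epsilon h/(1-p)\rceil$ processes in triple $j$. For large $h$, they all move to $s$ with probability at least $e^{-C\epsilon h}$. Independently, the remaining processes contribute at least $-\epsilon h$ to $\xi_s(t+1)$ with probability at least $1/2$. These two events together end the lifetime. Thus
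$$
\mathbb P\{\tau_\epsilon(x)>T\}\le\bigl(1-\tfrac12e^{-C\epsilon h}\bigr)^T.
$$
Convergence to one forces $\log T\le C\epsilon h$ for large $h$. Since $\epsilon$ is arbitrary, $\log T=o(h)$.

*Necessity when $\rho\ge1$.* Apply Lemma 5 at a zero $q_0$ of modulus $1/\rho$ and multiplicity $\nu$. Let $n$ be the resulting disturbance, belonging to a triple $j$ with $x_j>0$.

Let $\omega_k(y)$ be the last coordinate of $(q_0+\Theta)^{-k}u(y)$. For $y\in V$,
$$
\omega_k(y)=\sum_{i=0}^{\nu-1}\binom{-k}{i}q_0^{-k-i}\,u_{b+\nu-1-i}(y).
$$
Hence $|\omega_k(y)|\le Ca_k\|y\|$ on $V$, and $|\omega_k(n)|\ge ca_k$ for all large $k$.

Fix $\epsilon<x_j/2$ and define
$$
M=\sum_{t<T}\mathbf 1\{t<\tau_\epsilon(x)\}\,\omega_{T-1-t}(\xi(t+1)),\qquad\sigma^2=h\sum_{k<T}a_k^2 .
$$
Since $K=K(x)$, we have $Z(t)\in W$ before $\tau_\epsilon(x)$. On the event $\{\tau_\epsilon(x)>T\}$, iterating (16) gives
$$M=\omega_0(Y(T))-\omega_T(Y(0)).$$
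The assumed convergence therefore yields deterministic numbers $m_h$ such that $(M-m_h)/h\to0$ in probability.

Suppose that $\sigma\ge ch$ along a subsequence. Then $T\to\infty$ along it. Orthogonality of martingale increments and (4) give $\mathbb E|M|^2\ge c\sigma^2$. Revealing the moves one process at a time, Azuma's inequality gives $\mathbb E|M|^4\le C\sigma^4$.

Now $(M-m_h)/\sigma\to0$ in probability. The fourth-moment bound implies that $m_h/\sigma$ is bounded and that the convergence also holds in $L^2$. But $\mathbb EM=0$, so
$$\mathbb E|M-m_h|^2\ge\mathbb E|M|^2\ge c\sigma^2,$$
a contradiction. Hence $\sigma=o(h)$, which is (7). ∎

## Appendix E: Proofs of Propositions 2–4

Suppose that $X^\circ\ne\emptyset$. Apply (15) with $Q=K^\circ$ and $f(z)=r\cdot z$. By (14) and Theorem 2 with $\tau=T$, every policy satisfies
$$
\mathbb E\sum_{t<T}\bigl(r\cdot Z(t)/h-\Gamma^\circ\bigr)\le C\bigl(1+D(K^\circ)\bigr)\le Ch^d\bigl(1+D(K)\bigr). \tag{18}
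$$

**Lemma 7.** *Let the WCG be always feasible, and fix a flow $x$. For a configuration $y$, let $\beta(y)$ be the largest $\beta\in[0,h]$ with $y\ge\beta Ax$. There is an integer $Z\in hK$ with $AZ=y$ and $Z\ge(\beta(y)-C)x$.*

*Proof.* The point $x$ lies in the relative interior of the rational polytope $K(x)$. Hence there are $h_1$ and $C_1$ such that every multiple $m\ge C_1$ of $h_1$ admits an integer $Z^{(m)}\in mK(x)$ with
$$(m-C_1)x\le Z^{(m)}\le(m+C_1)x.$$
Take the largest such $m\le\beta(y)-C_1$. If there is none, take $m=0$ and $Z^{(0)}=0$.

The processes not used by $Z^{(m)}$ form a configuration for the parameter $h-m$. Give them feasible actions. The sum of the two action vectors satisfies (2). ∎

Call these actions *aligned*, and write $b(t)=h-\beta(Y(t))$. Under aligned actions, $Z(t)-(\beta(Y(t))-C)x$ is non-negative and has gang totals $(b(t)+C)N_i^0$. Using $Px=Ax$, we obtain
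$$
\|Z(t)-hx\|\le C(1+b(t)),\qquad b(t+1)\le b(t)+C+C\|\xi(t+1)\|. \tag{19}
$$
If all transition probabilities within gangs are positive, the image under $P$ of that non-negative vector is at least $p_*b(t)Ax$. In this case
$$
b(t+1)\le(1-p_*)b(t)+C+C\|\xi(t+1)\|. \tag{20}
$$

*Proof of Proposition 2.* Some policy has no violations. If $X^\circ$ were empty, (6) would give $T\le Ch^d$ for all $T$, which is impossible.

The upper bound in (8) follows from (14) and (15) with $Q=K$. For the lower bound, align with an optimal flow and start from $b(0)\le C$. By (19), $\mathbb Eb(t)\le C(1+t\sqrt h)$, which proves the claim.

The upper bound in (9) follows from (18). For the lower bound, apply Theorem 1 to a maximizer in $X^\circ$, with $\epsilon=C_2\sqrt{\log(hT)/h}$. The policy uses feasible actions if its rule is abandoned, so it never violates (2). For large $C_2$, the probability in (5) is at most $C/h$, and the loss per period is at most $C\epsilon$. If $\epsilon>1$, the bound follows from the boundedness of the rewards. ∎

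*Proof of Proposition 3.* By (15), there is $v$ such that
$$
\Delta(z)=\Gamma^*-r\cdot z+v\cdot(A-P)z\ge0\qquad\text{on }K.
$$
The zero set $Q$ of $\Delta$ in $K$ is a face, and $X\cap Q$ is the set of optimal flows.

Let $f$ be the sum of the slacks of the inequalities that are tight throughout $Q$. Comparing values at the vertices of $K$ gives $\Delta\ge cf$ on $K$. Since $f$ has integer coefficients, $\Delta(Z/h)\ge c/h$ for integer $Z\in hK\setminus hQ$. By (14), every policy without violations therefore satisfies, with $\tau=T$,
$$
\frac ch D(Q)-C\le T\Gamma^*-\mathbb E\sum_{t<T}r\cdot Z(t)/h\le CD(Q)+C. \tag{21}
$$

Form an auxiliary WCG by imposing as equalities the inequalities that are tight throughout $Q$. Its constraints are rational, its constraint polytope is $Q$, and its flows are the optimal flows. For these flows, $W(x)$ and $V(x)$ are unchanged. Hence correctability is unchanged.

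(a) The auxiliary WCG has no correctable flow. Theorem 2 gives $T\le Ch^d(1+D(Q))$, and (21) proves the claim.

(b) Apply Theorem 1 to the auxiliary WCG with $\epsilon=1$. If the rule is abandoned, use actions feasible for the original WCG. Then $D(Q)\le CT^2e^{-ch}$, and (21) proves the claim.

(c) Let $x$ be the point $x^\circ$ of the auxiliary WCG. By positivity, $V(x)$ contains every vector with zero gang totals. By (13), the rule (11) can thus be started from any configuration within $\eta h$ of $hAx$, for a fixed $\eta>0$ and large $h$. It then fails within $T$ periods with probability at most $CTe^{-ch}$.

By (20) and Markov's inequality, aligned actions reach this neighborhood within a fixed number of periods with probability at least $1/2$, from any configuration. The expected time to reach it is therefore bounded.

Divide time into blocks of length $T_1=\lceil e^{ch/2}\rceil$. In each block, align until the neighborhood is reached, and then start (11) afresh, with feasible actions after any abandonment. The expected number of periods outside $hQ$ in a block is at most
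$$C+CT_1^2e^{-ch}\le C'.$$
By (21), the long-run shortfall is at most $C/T_1$. The finitely many small values of $h$ are covered by enlarging $C$. ∎

*Proof of Proposition 4.* The upper bound follows from (18).

For the lower bound, let $x$ maximize $r\cdot x$ on $X^\circ$. Given $\epsilon$ with $C_1/h\le\epsilon\le1$, take $x'$ and $Z^*$ from the proof of Theorem 1. We first show that, ignoring the constraints, the configuration $AZ^*$ can be reached from anywhere in expected time at most $Ch^\kappa$, for a fixed $\kappa$.

Let $x^u$ be the stationary state-action vector under uniformly random actions, with gang totals $N_i^0$. All its coordinates are positive. Put
$$x''=(1-1/h)x'+x^u/h.$$
Let each process in pair $s$ independently choose each triple $j$ belonging to $s$ with probability $x''_j/(Ax'')_s$. These probabilities are at least $c/h$.

For a fixed $m_1$, all $m_1$-step transition probabilities within a gang are then at least $ch^{-m_1}$. By Doeblin's bound, after $Ch^{m_1+1}$ periods each process is within $e^{-h}$ in total variation of its invariant law. In gang $i$ this law, denoted by $\pi$, is the restriction of $Ax''/N_i^0$.

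Let $\mu$ be the restriction of $AZ^*/N_i$ to gang $i$. We have $\|\mu-\pi\|\le C/h$ and $\min_s\pi_s\ge c/h$. Hence
$$
\operatorname{KL}(\mu\,\|\,\pi)\le\sum_s\frac{(\mu_s-\pi_s)^2}{\pi_s}\le\frac Ch .
$$
By [17, Theorem 11.1.4], $N$ independent samples from $\pi$ on an alphabet of size $a$ have a prescribed empirical law $\mu$ with probability at least $(N+1)^{-a}e^{-N\operatorname{KL}(\mu\|\pi)}$. One attempt therefore ends at $AZ^*$ with probability at least $ch^{-|\mathcal S|}-hN^0e^{-h}$. Repeating the attempt proves the claim for large $h$.

Now use blocks of length $T_1=\lceil e^{c\epsilon^2h/2}\rceil$, with $c$ as in (5). In each block, first move to $AZ^*$ and then start (11) afresh. Call a period *bad* if it is a violation or if $\|Z(t)/h-x\|>\epsilon$. By (5), the expected number of bad periods in a block is at most
$$Ch^\kappa+CT_1^2e^{-c\epsilon^2h}\le C'h^\kappa.$$

Take $\epsilon=C_2\sqrt{\log(h/\delta)/h}$ with $C_2$ large. This is admissible for large $h$ when $\delta\ge e^{-c'h}$ and $c'$ is small. The long-run fraction of bad periods is then at most $\delta/h$. Every other period earns at least $h(\Gamma^\circ-C\epsilon)$. This proves (10). ∎

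## Appendix F: Proof of Proposition 5

*Correctness.* Let $x$ be the point chosen in Step 1. Every $x'\in X\cap Q$ has $W(x')\subset W(x)$ and $V(x')\subset V(x)$. A disturbance of $j$ that fails at $x$ therefore also fails at $x'$ if $x'_j>0$. So Step 3 never discards a correctable flow.

If the algorithm stops in Step 2, the relative interior of $X\cap Q$ consists of correctable flows. Thus $X\cap Q=X^\circ$. Each execution of Step 3 sets a new coordinate to zero, which bounds the number of rounds.

*Complexity.* Step 1 requires only linear programming. We also use the following published results.

- Linear Diophantine systems can be solved in polynomial time, including the computation of a basis of their homogeneous solutions [18, Chapter 5].
- The Smith normal form of a matrix over $\mathbb Q[q]$, with its multipliers, can be computed in deterministic polynomial time [19].

To test (C1), take $B$ as in Lemma 1 and define subgroups of $\mathbb Z^{\mathcal S}$ by
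$$
\Omega_0=\{0\},\qquad\Omega_{m+1}=\{Az:\ z\in W(x)\cap\mathbb Z^{\mathcal J},\ Bz\in\Omega_m+V(x)\}.
$$
They form an increasing chain, and (C1) holds for $n$ exactly when $n$ lies in one of them. The chain is constant after its first repetition. The real spans obey the corresponding recursion over $\mathbb R$, so they are constant from $m=|\mathcal S|$ onward.

Unrolling the recursion describes $\Omega_{|\mathcal S|}$ by a Diophantine system of polynomial size. This group therefore has a basis of polynomial bit size. Its index in the integer points of its span is at most exponential in a polynomial of the input size. Each later strict inclusion at least halves the index. The chain thus stabilizes after polynomially many steps, and (C1) reduces to one Diophantine system of polynomial size.

To test (C2), compute (17) over $\mathbb Q[q]$. The test fails if $\phi_a=0$ and $w_an\ne0$ for some $a$. Otherwise, the polynomials $g$ with $gn\in(A-qP)W(x)[q]$ are the multiples of
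$$
g_n=\operatorname*{lcm}_{a:\,\phi_a\ne0}\frac{\phi_a}{\gcd(\phi_a,w_an)}.
$$
It remains to check that $g_n(0)\neq0$ and that the reversed polynomial has all its zeros in the open unit disc. By the Schur–Cohn criterion, this is a positive-definiteness test on a rational matrix of polynomial size.

Finally, $\Gamma^\circ$ is the value of a linear program. The alternative in Proposition 3 is decided by running the algorithm on the auxiliary WCG of Appendix E. ∎
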